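# The Price of Angels and Demons: Model Checking Strategic Update Logic Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In Strategic Update Logic (SUL) of Catta, Galimullin and Mittelmann, an angel adds edges to a weighted graph while a demon removes them. Its model checking problem was known to be PSPACE-hard and in EXPSPACE. We prove that it is EXPTIME-complete. Every fixed formula can be checked on models with state set $S$ in time $2^{|S|^2}$, up to a polynomial factor, and the base 2 is unconditionally optimal: for some fixed formula, no deterministic random access machine achieves a smaller base, even when all costs are 1. We also classify the fragments obtained by adding any set of SUL operators to CTL. Finally, we confirm the conjectures that SUL does not subsume Obstruction Logic and that perfect recall does not change its semantics.

## 1 Introduction

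Many systems change their own structure while they run. A firewall closes a route, an administrator restores a link, and an attacker exploits whatever is open at the time. Verifying such a system requires reasoning about strategies that modify its transition relation.

Sabotage games [3] and Obstruction Logic (OL) [7] address the removal of transitions. Catta, Galimullin and Mittelmann [6] recently proposed three logics of permanent change. In *Strategic Deconstruction Logic* (SDL) a demon removes edges, in *Strategic Construction Logic* (SCL) an angel adds them, and in *Strategic Update Logic* (SUL) the two act concurrently. They showed that model checking is PSPACE-complete for SDL, SCL and the next-time fragment of SUL. For full SUL they obtained an EXPSPACE upper bound [6, Theorems 5–7]. To our knowledge, this gap has not been narrowed since.

**Our contribution.** We show that model checking SUL is EXPTIME-complete, and we sharpen this in two directions.

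First, we determine the optimal base of the running time for fixed formulae. Inspecting all $2^{|S|^2}$ edge relations on the state set $S$ suffices. Conversely, for each non-empty coalition there is a fixed formula that no deterministic random access machine checks in time $(2-\varepsilon)^{|S|^2}$. The formula has one until operator, both players change at most one edge per round, and all costs are 1. No complexity-theoretic hypothesis is used.

Second, we locate the source of hardness. Adding a set of SUL operators to CTL gives an EXPTIME-complete logic if one of them has a non-empty coalition and positive resource bounds for both players. Otherwise the logic is PSPACE-complete, unless all bounds are zero.

We also settle two conjectures from [6]. Neither SDL nor SUL subsumes OL, and memoryless and perfect recall strategies give the same semantics.

## 2 Logics of Angels and Demons

We recall the definitions of [6] in a notation suited to games.

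### 2.1 Models

**Definition 1** (Model). A *model* $\mathfrak M=(S,E,V,c)$ consists of a non-empty set of states $S$, a serial relation $E\subseteq S^2$, a valuation $V$ of atoms, and a cost function $c:S^2\to\mathbb N^+$. It is *unit-cost* if $c$ is constantly 1. Once $S,V,c$ are fixed, a pointed model is given by a *position* $(E,s)$, where $E$ is serial and $s\in S$.

**Definition 2** (Round). The *players* are the angel $\mathsf a$ and the demon $\mathsf d$. In a *round with bounds $n,m$* from $(E,s)$, they choose simultaneously:

- the angel chooses $A\subseteq S^2\setminus E$ of total cost at most $n$;
- the demon chooses $B\subseteq E$ of total cost at most $m$ such that $E\setminus B$ is serial.

A third participant, the *traveller*, then follows an edge $(s,s')$ of $E'=(E\setminus B)\cup A$. The new position is $(E',s')$.

As in [6], the demon's choice must by itself leave a model. In particular, she cannot remove the only outgoing edge of a state.

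### 2.2 Strategic Update Logic

**Definition 3** (SUL). Formulae are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle C\rangle^{n,m}\psi,\qquad \psi::=\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi,$$
where $C\subseteq\{\mathsf a,\mathsf d\}$ and $n,m\in\mathbb N$. We always write the angel's bound first.

A *strategy* maps positions to legal choices. The formula $\langle C\rangle^{n,m}\psi$ holds at a position if the members of $C$ have strategies such that, for all strategies of the other players and all moves of the traveller, the resulting sequence of positions satisfies $\psi$. Next, until and release have their usual meaning.

SDL and SCL correspond to the operators $\langle\{\mathsf a,\mathsf d\}\rangle^{0,m}$ and $\langle\{\mathsf a,\mathsf d\}\rangle^{n,0}$, respectively. Operators with bounds $0,0$ give CTL. Put $\Box\varphi:=\langle\emptyset\rangle^{0,0}\mathsf X\varphi$ and $\Diamond\varphi:=\neg\Box\neg\varphi$. A formula is *modal* if it uses only Boolean connectives and $\Box$. Numbers in models and formulae are written in binary.

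The fixed-point description of ATL [1] carries over to SUL. Fix $C,n,m$. A *reply* to a joint choice of $C$ consists of choices of the other players and a move of the traveller. Let $\mathrm{Pre}(Z)$ be the set of positions at which $C$ has a joint choice all of whose replies lead into $Z$. Write $\|\varphi\|$ for the set of positions satisfying $\varphi$.

**Lemma 1.** *In every model,*
$$\begin{aligned}
\|\langle C\rangle^{n,m}\mathsf X\varphi\|&=\mathrm{Pre}(\|\varphi\|),\\
\|\langle C\rangle^{n,m}(\varphi_1\mathsf U\varphi_2)\|&=\mu Z.\ \|\varphi_2\|\cup(\|\varphi_1\|\cap\mathrm{Pre}(Z)),\\
\|\langle C\rangle^{n,m}(\varphi_1\mathsf R\varphi_2)\|&=\nu Z.\ \|\varphi_2\|\cap(\|\varphi_1\|\cup\mathrm{Pre}(Z)).
\end{aligned}$$
*The same equations hold if strategies may depend on the whole history. Hence the memoryless and perfect recall semantics coincide.*

*Proof.* Outside $\mathrm{Pre}(Z)$, every joint choice has a reply leading outside $Z$. This gives the first equation. In the other cases let $W$ be the fixed point, obtained by possibly transfinite iteration.

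For until, a position of $W\setminus\|\varphi_2\|$ satisfies $\varphi_1$, and $C$ can force a position that entered $W$ at an earlier stage. This is a memoryless winning strategy. A position outside $W$ falsifies $\varphi_2$, and it lies outside $\mathrm{Pre}(W)$ if it satisfies $\varphi_1$. So, against any strategy, replies can keep the play outside $W$ as long as $\varphi_1$ holds.

For release, $C$ wins from $W$ by staying in $W$ until $\varphi_1$ holds. A position outside $W$ that satisfies $\varphi_2$ falsifies $\varphi_1$, and every joint choice there has a reply leading to a position discarded at an earlier stage. So replies can falsify $\varphi_2$ without first meeting $\varphi_1$.

If the strategy of $C$ is memoryless, these replies can be chosen as functions of the position. The argument therefore covers both semantics. ∎

## 3 Expressivity

Write $\mathcal L_1\preccurlyeq\mathcal L_2$ if every formula of $\mathcal L_1$ is equivalent to a formula of $\mathcal L_2$. Neither SDL nor SUL is subsumed by OL [6, Theorems 3 and 4]. We prove the two converse separations conjectured there.

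Only the next-time operator of OL is needed. The formula $\langle\dagger^n\rangle\mathsf X\varphi$ holds at $s$ if one can block a proper subset of the edges leaving $s$, of cost at most $n$, so that all remaining successors satisfy $\varphi$ *in the original model*.

**Theorem 1.** *OL $\not\preccurlyeq$ SUL and OL $\not\preccurlyeq$ SDL, even over finite models. Hence OL is incomparable with both logics.*

*Proof.* It suffices to treat SUL. Suppose that $\chi=\langle\dagger^1\rangle\mathsf X\langle\dagger^0\rangle\mathsf X\neg p$ is equivalent to an SUL formula with all bounds at most $b$. Define $\mathfrak M$ and $\mathfrak M'$ on states $s,t_1,t_2,u,v$, with $p$ true only at $v$ and with edges
$$s\to t_1,\quad s\to t_2,\quad t_1\to u,\quad t_2\to u,\quad t_1\to v,\quad u\to u,\quad v\to v.$$
The pairs $(t_1,v)$ and $(t_2,v)$ cost 1 in both models, and $(s,t_1)$ costs 1 in $\mathfrak M$. All other costs are $b+2$. Blocking $(s,t_1)$ shows that $(\mathfrak M,s)\models\chi$. In $\mathfrak M'$ no edge from $s$ can be blocked, so $(\mathfrak M',s)\not\models\chi$.

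With bounds at most $b$, the traveller never returns to $s$. Divide the reachable positions of both models into five classes:

- the two initial positions;
- positions at $u$;
- positions at $v$;
- *open* positions, at some $t_i$ with $(t_i,v)$ present;
- *closed* positions, at some $t_i$ with $(t_i,v)$ absent.

We show that, for $n,m\le b$, the map $\mathrm{Pre}$ sends unions of classes to unions of classes. At $u$ and $v$ the class never changes. At an open position the next class can be that of $u$, and also that of $v$ unless the demon removes $(t_i,v)$. She can do this exactly when $m\ge1$. At a closed position the class of $u$ is available, and that of $v$ is available exactly when the angel adds $(t_i,v)$. She can do this exactly when $n\ge1$.

From an initial position, the next position is open or closed. In both models, $C$ can force it to be open if and only if
$$\mathsf a\in C,\quad n\ge1,\quad\text{and}\quad(\mathsf d\in C\text{ or }m=0).$$
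Indeed, $t_2$ is always available, so $(t_2,v)$ must be added. Adding it suffices unless an opposing demon can remove $(t_1,v)$. Likewise, $C$ can force a closed position if and only if
$$\mathsf d\in C,\quad m\ge1,\quad\text{and}\quad(\mathsf a\in C\text{ or }n=0).$$
Here an idle demon leaves $t_1$ open and available, and an opposing angel with $n\ge1$ can open $t_2$. Under the displayed conditions, removing $(t_1,v)$ suffices.

By Lemma 1 and induction, every formula with bounds at most $b$ is constant on each class. It therefore cannot distinguish the initial positions, a contradiction. ∎

## 4 Model Checking

The *model checking problem* asks whether a given finite pointed model satisfies a given formula.

**Definition 4** (RAM). A *RAM* is a deterministic Turing machine with tapes of polynomial length and an initially zero bit memory, which it accesses through addresses of polynomial length.

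Such machines simulate word RAMs of polynomial word length, and exponential-time multitape Turing machines, at a cost per step that is polynomial in the input length.

**Theorem 2.** *Let $N=|S|^2$, and let $b$ be the largest resource bound in $\varphi$. A RAM decides whether $(\mathfrak M,s)\models\varphi$ in time*
$$2^N\cdot\min\{2^N,(N+1)^{2b}\}\cdot\mathrm{poly}(|\mathfrak M|+|\varphi|).$$
*In particular, model checking SUL is in EXPTIME, and every fixed formula can be checked in time $2^{|S|^2}\mathrm{poly}(|\mathfrak M|)$.*

*Proof.* There are at most $2^N|S|$ positions. At each of them, a pair of choices $(A,B)$ is determined by $A\cup B$, and both sets have at most $b$ elements. So there are at most $\min\{2^N,(N+1)^{2b}\}$ pairs to enumerate.

Label all positions with the subformulae of $\varphi$, from the inside out. For a strategic subformula, build the game graph in which $C$ makes a joint choice and an opponent replies. By Lemma 1, the label is obtained by one application of $\mathrm{Pre}$, or by solving a reachability or safety game. The standard attractor algorithm uses a number of operations linear in the size of this graph [1]. ∎

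Our main result is the matching lower bound.

**Theorem 3.** *For every non-empty $C$ there are modal formulae $\alpha,\beta$ such that checking the fixed formula $\langle C\rangle^{1,1}(\alpha\,\mathsf U\,\beta)$ on unit-cost models*

1. *is EXPTIME-complete, and*
2. *cannot be done by a RAM in time $(2-\varepsilon)^{|S|^2}\mathrm{poly}(|\mathfrak M|)$ for any $0<\varepsilon<1$.*

*In particular, model checking SUL is EXPTIME-complete.*

To reach base 2, almost every pair of states must store a bit. The players must not corrupt these bits, although every edge is affordable. We prevent corruption by making each player spend her whole allowance, in every round, on a change that the formula can verify. The number of edges then stays constant, so we simulate a machine that only moves bits around.

**Definition 5** (Token Program). A *token program* is a finite program with a fixed number $k\ge4$ of counters over $\mathbb Z_r$ and a bit array indexed by $\mathbb Z_r^4$. The first four counters address the *current cell*. An instruction can:

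- increment a counter;
- branch on whether a counter is zero, or on the current cell;
- *take*, setting the current cell to 0, or *put*, setting it to 1;
- branch existentially or universally between two instructions;
- accept.

An input specifies $r\ge2$, the counters and the array. It is *accepted* if the existential choices can force acceptance. It is *proper* if, on every run, takes and puts alternate starting with a take, every take finds a 1, and every put finds a 0.

The next lemma adapts Heath's simulation of random access memory by cyclic circuits [11]. Its proof is in the Technical Appendix.

**Lemma 2.** *Let a RAM decide $L$ in time $2^{\ell^2}\mathrm{poly}(\ell)$ on words of length $\ell$. There are a token program and a polynomial-time map that sends each word $x$ of length $\ell$ to a proper input with $r^4=(1+o(1))\ell^2$, accepted if and only if $x\in L$.*

**Lemma 3.** *Fix a token program and a non-empty $C$. There are modal formulae $\alpha,\beta$ and a polynomial-time map from proper inputs to unit-cost pointed models with $r^2+O(r)$ states, such that an input is accepted if and only if its model satisfies $\langle C\rangle^{1,1}(\alpha\,\mathsf U\,\beta)$.*

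*Proof.* The model has a constant number of *named* states. Each has an atom, denoted by the same symbol, that holds only there. Among them are a marker $g$ and a hub $h$. The hub has edges to and from every state, including itself.

**Data.** Counter $i$ is a cycle of states $z^i_j$, $j\in\mathbb Z_{3r}$, with edges in both directions between neighbours. The atom $p^i_{j\bmod3}$ holds at $z^i_j$, and $\mathit{zero}^i$ holds only at $z^i_0$. Value $a$ is represented by the single edge $z^i_{3a}\to g$ from this cycle to $g$. Put $\mathit{on}^i_e:=p^i_e\wedge\Diamond g$.

There are $r^2$ memory states $v_{a,b}$, marked by the atom $\mathit{mem}$. Cell $(a,b,a',b')$ holds 1 exactly when the edge $v_{a,b}\to v_{a',b'}$ is present. In addition, $v_{a,b}$ has edges to $z^1_{3a}$, to $z^2_{3b}$, to all $z^3_{3a'}$ with $a'\ne a$, and to all $z^4_{3b'}$ with $b'\ne b$. The two ends of the current cell are then defined by
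$$\mathit{row}:=\mathit{mem}\wedge\Diamond \mathit{on}^1_0\wedge\Diamond \mathit{on}^2_0,\qquad \mathit{col}:=\mathit{mem}\wedge\neg\Diamond \mathit{on}^3_0\wedge\neg\Diamond \mathit{on}^4_0.$$

We rewrite the program with instructions $\mathrm{add}(\sigma,\tau)$ and $\mathrm{remove}(\sigma,\tau)$, which change the edge from the state satisfying $\sigma$ to the state satisfying $\tau$. Put becomes $\mathrm{add}(\mathit{row},\mathit{col})$, and take becomes $\mathrm{remove}(\mathit{row},\mathit{col})$. An increment of counter $i$ becomes
$$\mathrm{add}(p^i_{e+1}\wedge\Diamond \mathit{on}^i_e,\ g);\quad \mathrm{remove}(p^i_e\wedge\Diamond \mathit{on}^i_{e+1},\ g)$$
for $e=0,1,2$ in turn, with subscripts modulo 3. Each such pair moves the mark one place along the cycle.

Whenever an add or remove instruction is executed, the following hold.

- **(P1)** Both before and after it, $\sigma$ holds exactly at a state $u$ and $\tau$ exactly at a state $v$, where $(u,v)$ is the edge being changed.
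- **(P2)** The extensions of $\sigma$ and $\tau$ depend only on edges leaving counter and memory states.
- **(P3)** Adding arbitrary edges can only enlarge the extension of $\sigma$ and shrink that of $\tau$.

**Rules for the players.** There are six named *flag* states. A flag is *up* if its loop is present, and initially three are up. One round simulates one instruction. The angel must add the required edge at an add instruction, and must otherwise raise a flag. The demon must remove the required edge at a remove instruction, and must otherwise lower a flag. Edges to $h$ ensure seriality.

These rules preserve the number of edges. By properness, the number of data edges differs from its initial value by at most one. Hence at least two flags are up and at least two are down at all times.

Fix a member of $C$ to make the existential choices. She selects the first branch by changing the lowest-numbered flag available to her, and the second by changing any other.

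**Rules for the traveller.** A *mode* is a pair $(I,F)$ of an instruction and a set of flags. The remaining named states are the *control states*: all pairs $(q,q')$ of modes, and the starting state $(\bot,q_0)$, where $q_0$ is the initial mode. Each control state with second component $q$ has edges to all $(q,q')$.

Call the edges between named states introduced so far, except flag loops, *wires*. The traveller must follow a wire to a control state $(q,q')$. If both players have obeyed, $q'$ must consist of the correct next instruction and the flags now up. At a universal instruction, either branch is correct. The traveller can always obey, since there are several such wires and the demon removes at most one edge.

**Checks.** For a named state $u$, put $@_u\chi:=\Diamond(h\wedge\Diamond(u\wedge\chi))$. At a control state, when all wires are present, this says that $\chi$ holds at $u$. The tests of the program are expressed by $@_h\Diamond(\mathit{zero}^i\wedge\Diamond g)$ and $@_h\Diamond(\mathit{row}\wedge\Diamond\mathit{col})$.

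Consider the following ordered checks, each with an *owner*. In checks 4–7 the current state is $((I,F),(I',F'))$. These four checks are vacuous at the starting state.

1. (Traveller) The current state is a control state.
2. (Demon) $@_u\Diamond v$ holds for every wire $(u,v)$.
3. (Angel) $\neg@_u\Diamond v$ holds for every pair of named states that is neither a wire nor a flag loop.
4. (Angel) Unless $I$ is an add instruction, some flag outside $F$ is up.
5. (Demon) Unless $I$ is a remove instruction, some flag in $F$ is down.
6. Let $\theta:=@_h\Box(\sigma\to\Diamond\tau)$. If $I=\mathrm{add}(\sigma,\tau)$, then $\theta$ holds (Angel). If $I=\mathrm{remove}(\sigma,\tau)$, then $\neg\theta$ holds (Demon).
7. (Traveller) $F'$ is the set of flags that are up, and $I'$ is a correct next instruction.

By a case distinction over control states, each check is a modal formula independent of the input.

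Call a position *faithful* if it is reached from the initial one while everyone obeys.

*Claim.* After a round from a faithful, non-accepting position, the first failing check, if any, is owned by someone who disobeyed. If no check fails, everyone obeyed.

The assertion about check 1 is clear. Given check 1, check 2 holds exactly when all wires are present, and only a disobedient demon removes a wire. Given checks 1 and 2, check 3 fails exactly when the angel has added an edge between named states other than a flag loop.

If checks 1–3 hold, the traveller followed a wire, so $(I,F)$ is the true mode before the round. The two players act on disjoint sets of pairs. Therefore checks 4 and 5, when applicable, hold exactly when their owners changed a flag. Since all costs and bounds are 1, a player who changed a flag changed nothing else.

Suppose that checks 1–5 hold and that $I=\mathrm{add}(\sigma,\tau)$ prescribes the edge $(u,v)$. The demon only lowered a flag, which is irrelevant by (P2). If the angel added $(u,v)$, then $\theta$ holds by (P1). Otherwise, by (P3), $u$ still satisfies $\sigma$ and no state other than $v$ satisfies $\tau$. As $(h,u)$ is present and $(u,v)$ is absent, $\theta$ fails.

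Suppose instead that $I=\mathrm{remove}(\sigma,\tau)$, so the angel only raised a flag. If the demon removed $(u,v)$, then $\theta$ fails by (P1). Otherwise, by (P3), no state other than $u$ satisfies $\sigma$, and $v$ still satisfies $\tau$. As $(u,v)$ is present, $\theta$ holds.

Thus, if checks 1–6 hold, both players obeyed. Check 7 then holds exactly when the traveller obeyed. This proves the claim.

**The formula.** Let $\alpha$ be the conjunction of the checks. Let $\beta$ say that either

- $\alpha$ holds and the second mode of the current state has the instruction accept, or
- some check fails, and the first such check is owned by the traveller or by a player outside $C$.

Suppose the input is accepted. The members of $C$ obey and follow accepting existential choices. By the claim, $\alpha$ holds until the program accepts or an opponent disobeys, and at that point $\beta$ holds.

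Suppose the input is not accepted, and fix any strategy of $C$. Let the opponents obey, with the traveller choosing universal branches from which acceptance cannot be forced. Either the play stays faithful and never satisfies $\beta$, or a member of $C$ disobeys first, and then both $\alpha$ and $\beta$ fail. By Lemma 1, any use of memory in these strategies is harmless. ∎

*Proof of Theorem 3.* We use the standard diagonal argument. Given a word of length $\ell$ consisting of the code of a RAM $P$ followed by padding, simulate $P$ on that word and give the opposite answer. Reject if the word has another form or the simulator exceeds $2^{\ell^2}$ of its own steps. Keep the tapes of $P$, and a trie of the addresses it has used, in memory with pointers of $O(\ell^2)$ bits.

This is a RAM running in time $2^{\ell^2}\mathrm{poly}(\ell)$. For each fixed $P$, it spends $\mathrm{poly}(\ell)$ steps per step of $P$. Hence its language $L_1$ is not decided by any RAM in time $O(2^{(1-\delta)\ell^2})$ with $\delta>0$.

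By padding, there is also an EXPTIME-complete language $L_0$ decidable in time $2^{\ell^2}\mathrm{poly}(\ell)$. Apply Lemmas 2 and 3 to $L=0L_0\cup1L_1$. This reduces $L$ in polynomial time to checking one fixed formula on unit-cost models with
$$|S|^2=(r^2+O(r))^2=(1+o(1))\ell^2.$$
Together with Theorem 2, this proves item 1. An algorithm as in item 2 would decide $L$, and hence $L_1$, in time $O(2^{(1-\delta)\ell^2})$ for some $\delta>0$, which is impossible. ∎

Finally, we turn to other resource bounds. For a set $\mathcal O$ of operators $\langle C\rangle^{n,m}$, let SUL($\mathcal O$) be the fragment that uses only operators from $\mathcal O$ and operators with bounds $0,0$. Input formulae are assumed to belong to the fragment.

**Theorem 4.** *Model checking SUL($\mathcal O$) is*

1. *EXPTIME-complete if some operator in $\mathcal O$ has $C\ne\emptyset$ and $n,m\ge1$;*
2. *otherwise PSPACE-complete if some operator in $\mathcal O$ has $n+m\ge1$;*
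3. *in P in the remaining case.*

With unequal bounds, the stronger player need not exhaust her allowance, so item 1 requires a different reduction. It protects stored values through seriality. The proof is in the Technical Appendix.

## 5 Related Work

**Obstruction Logics.** The closest work is [6], which introduced the logics and posed the conjectures settled in Lemma 1 and Theorem 1. Its algorithm for SUL runs in alternating exponential time. Ours applies the labelling algorithm for ATL [1] to the graph of positions. The PSPACE-hardness proof in Theorem 4, and the upper bound for operators with a zero bound, follow the arguments for SDL and SCL in [6]. In OL the changes last one round only, and model checking is polynomial [7].

**Sabotage Games.** Model checking sabotage modal logic is PSPACE-complete [13]. EXPTIME-complete variants of the sabotage game are known with quantitative objectives and a budget given in the input [5], and with limited observation [14]. Games between a constructor and a destructor appear in [10]. Gierasimczuk and Thoft [9] treat sabotage games in ATL\* and discuss an edge-building angel. These games have different rules from those of SUL.

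**Unconditional Lower Bounds.** Deriving lower bounds for games from alternation [8] and a time hierarchy goes back to Stockmeyer and Chandra [15]. Making the first offender lose is a standard device in such reductions. Explicit polynomial lower bounds were obtained for existential pebble games [4] and, on multitape Turing machines, for pushdown reachability [2].

**Simulating Random Access.** Heath, Kolesnikov and Ostrovsky [12] and Heath [11] simulate RAMs by circuits with cycles at polylogarithmic overhead. Steps 1 and 2 in our proof of Lemma 2 follow their ideas, namely memory that is read only once and routing that depends only on earlier requests. We give the details because we need names of almost optimal length that can be updated in place.

## 6 Discussion

We have shown that model checking SUL is EXPTIME-complete and that hardness appears as soon as both players have resources and one of them is in the coalition. For some fixed formulae, exhaustive inspection of edge relations is optimal among deterministic algorithms, up to a factor $2^{o(|S|^2)}$.

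Several questions remain. When the resource bounds are part of the input, our results place the optimal base between 2 and 4. Our reductions use modal formulae under the until operator, so they do not settle the complexity of goals such as $\langle C\rangle^{n,m}\mathsf Gp$ with atomic $p$. We have also not addressed the satisfiability problems raised in [6].

## Technical Appendix

### Proof of Lemma 2

**Step 1: Reading every record at most once.** We may assume that all addresses have the same length. Represent the memory by a binary trie, with null pointers for subtrees that have not been used.

Replace the RAM by a machine with polynomial tapes that produces one *record* per step. Record $R_t$ contains $t$ and the machine's tapes, heads and control state. It may also contain one trie node and a request for a record already produced. A pointer to a node is the index of the record containing it.

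To access an address, the machine requests the nodes on its path and copies them to a tape. It then emits fresh, updated copies of these nodes from the leaf upwards, and remembers the new root. It does this for reads as well as writes. The old path is no longer in the trie, so no record is requested twice.

We obtain records $R_0,\dots,R_T$ of polynomial length, where $T\le2^{\ell^2}\mathrm{poly}(\ell)$ and $R_T$ is halting. Choose $w=\ell^2+O(\log\ell)$ with $T<2^{w-1}$. For $t<T$, let $a_t\le t$ be the index requested by $R_t$. If there is no request, use the dummy address $a_t=2^{w-1}+t$ and let $R_{a_t}$ be empty.

The $w$-bit numbers $a_t$ are pairwise distinct. In space $O(\log\ell)$ one can compute $R_0$ from $x$, and $R_{t+1}$ from $R_t$ and $R_{a_t}$.

**Step 2: Routing the requests.** For $0\le i\le w$, let $\rho_i(t)$ count the $t'<t$ for which $a_{t'}$ and $a_t$ have the same first $i$ bits. Since addresses are distinct, $\rho_i(t)<2^{w-i}$. Let $\lambda_i(t)$ consist of the first $i$ bits of $a_t$, followed by $\rho_i(t)$ written in $w-i$ bits. Each $\lambda_i$ is injective, $\lambda_0(t)=t$, and $\lambda_w(t)=a_t$.

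Request $t$ passes through *stops* $(i,j)$ in lexicographic order, where $0\le i<w$ and $0\le j<w-i$. Its *location* at $(i,j)$ consists of the first $w-j$ bits of $\lambda_i(t)$ and the last $j$ bits of $\lambda_{i+1}(t)$. Its *direction* there is bit $i+1$ of $a_t$. The first location is $t$. Consecutive locations differ in at most one bit, as do the last location and $a_t$.

No two requests have the same location and direction at the same stop. Suppose that $t'<t$ did. Their addresses would share the first $i+1$ bits, and $\lfloor\rho_i(t)/2^j\rfloor=\lfloor\rho_i(t')/2^j\rfloor$. Counting requests at times in $[t',t)$ gives
$$0<\rho_{i+1}(t)-\rho_{i+1}(t')\le\rho_i(t)-\rho_i(t')<2^j.$$
But equality of the last $j$ bits gives $\rho_{i+1}(t)\equiv\rho_{i+1}(t')\pmod{2^j}$, a contradiction.

A *name* consists of a $w$-bit location and a tag of $O(\log\ell)$ bits. We assign three kinds of words to names:

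- the record $R_t$, at location $t$;
- the *packet* $P_i(t)=(t,a_t,\rho_0(t),\dots,\rho_{i+1}(t))$, at the location of $t$ at each stop $(i,j)$;
- the *answer* $(P_{w-1}(t),R_{a_t})$, at the location of $t$ at each stop.

The tag specifies the kind and, for packets and answers, the stop and direction. By the preceding paragraph, each name carries at most one word. We pad all words to a common polynomial length. They are generated by the following rules.

**(a)** $R_0$ is obtained from $x$.

**(b)** $P_i(t)$ at stop $(i,0)$ is obtained from $P_{i-1}(t)$ at the preceding stop, or from the non-halting record $R_t$ if $i=0$. If $\rho_i(t)=0$, then $\rho_{i+1}(t)=0$. Otherwise there is a second premise: the packet $P_i(t')$ at stop $(i,0)$ and location $\lambda_i(t)-1$. Here $t'$ is the latest earlier request with the same first $i$ address bits. Thus $\rho_{i+1}(t)$ equals $\rho_{i+1}(t')+1$ if the two directions agree, and $\rho_i(t')-\rho_{i+1}(t')$ otherwise.

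**(c)** $P_i(t)$ is copied from stop $(i,j)$ to stop $(i,j+1)$.

**(d)** At the last stop, the answer is formed from $P_{w-1}(t)$ and, unless $a_t$ is a dummy, $R_{a_t}$.

**(e)** The answer is copied from each stop to the preceding one.

**(f)** $R_{t+1}$ is obtained from $R_t$ and the answer for $t$ at stop $(0,0)$.

By induction on $t$, every assigned word has a finite derivation. In each rule, the location of a premise equals that of the conclusion, differs from it in one bit, or differs from it by one as a number.

In rules (b)–(f), the first premise determines the names of the conclusion and of the second premise. The only exception is the direction of the second premise in (b), where only one value carries a word because $\lambda_i$ is injective. Hence a procedure $G$, using space $O(\log\ell)$, can check that given names fit a rule and compute any bit of the conclusion. If the premises are correctly assigned words and $G$ succeeds, its conclusion is correctly assigned too.

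**Step 3: An alternating machine.** The machine has a binary register of $w$ bits and further tapes of length $O(\ell)$, which also hold $x$. It verifies claims of the form "this name carries a word whose $k$th bit is $b$", keeping the location in the register.

To verify a claim, it guesses a rule and the names of its premises. Each such name is described relative to the register by $O(\log\ell)$ bits. The machine then runs $G$, which we may assume reads at least one bit of every premise. Whenever $G$ reads such a bit, the machine guesses it and branches universally. One branch continues $G$. The other updates the register in place, discards the current computation, and verifies the guess as a new claim.

The continuing branch accepts if $G$ succeeds with the claimed bit. Any branch exceeding the space bound rejects. Induction on finite accepting trees shows that accepted claims are true, and induction on derivations shows the converse. To decide $L$, the machine guesses a location and verifies that it carries a record whose acceptance bit is set.

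**Step 4: Conserving tokens.** Divide the register into blocks of $\ell$ bits. Choose an even $\ell'=\ell+O(\log\ell)$ with $\binom{\ell'}{\ell'/2}\ge2^\ell$. Represent block value $y$ by the word of index $y$, in lexicographic order, among the words of length $\ell'$ with exactly $\ell'/2$ ones. Encoding and decoding can be done by enumeration in space $O(\ell)$.

To change a block, compute its new codeword on a short tape, and repeatedly move a 1 from a place where it is unwanted to a place where it is missing. Encode each symbol of the short tapes by a constant-length word containing exactly one 1. Every write is now a sequence of moves of a single 1. Each move is a take followed by a put, with both addresses found beforehand, so the input is proper.

All tapes together occupy $\ell^2+O(\ell\log\ell)$ cells. Let $r\ge2$ be least such that $r^4$ cells suffice. Then $r^4=(1+o(1))\ell^2$.

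Each of the constantly many head positions is kept in four counters, as a number in base $r$. Resetting, copying and decrementing a counter modulo $r$ are loops of increments and zero tests using spare counters. So one fixed token program simulates the machine, and its initial counters and array are computable from $x$ in polynomial time. ∎

### Proof of Theorem 4

Item 3 is CTL model checking. The upper bound in item 1 is Theorem 2.

**EXPTIME-hardness.** Fix $C\ne\emptyset$ and $n,m\ge1$. We use the following form of the game $G_1$ of [15]. There are disjoint non-empty sets of variables $X,Y$, an initial assignment, and Boolean formulae $F_X,F_Y$ over $X\cup Y$. Eve and Adam alternate, starting with Eve, and reassign all of $X$ and all of $Y$, respectively. A player loses if that player's formula is false just after that player's turn.

Deciding whether Eve can force Adam to lose is EXPTIME-hard. Indeed, $X$ and $Y$ can hold configurations of a strictly alternating polynomial-space machine, with each formula requiring its player's configuration to succeed the other.

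List the variables as $x_1,\dots,x_k$, with $X$ first. The model has a state for each variable and four *targets* $0,0',1,1'$ with loops, representing the indicated truth values. It also has control states, each with edges to all variables. Every state has its own atom.

Pairs from a variable to a target cost 1, and all other pairs cost $n+m+1$. Initially each variable has exactly one edge, to a target representing its value. At a control state, $\Diamond(x_i\wedge\Diamond t)$ tests for the edge $(x_i,t)$.

The variables are processed cyclically, in blocks of three rounds. In the block for $x_i$:

- in round 1, nothing changes;
- in round 2, the angel adds exactly one edge, leaving $x_i$;
- in round 3, the angel adds nothing and the demon removes one of the two edges of $x_i$.

If $x_i\in X$ and $\mathsf a\in C$, the angel chooses the new target freely and the demon must remove the old edge. The four targets let the angel realise either truth value. In all other cases, the new target must have the opposite truth value to the old one. For $x_i\in X$ the demon, who then belongs to $C$, keeps either edge. For $x_i\in Y$ she must keep the value announced by the traveller in round 2.

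A control state records $i$, the round just completed, the set of targets of $x_i$ after each round of the block so far, and the announced bit. Control edges allow every extension of this record by one round, and start a fresh record after round 3. There is also a starting state, at which all checks below are vacuous. This gives $O(k)$ control states. The ordered checks are:

1. (Traveller) The current state is a control state, and its latest recorded set is correct.
2. (Angel) Every variable other than $x_i$ has exactly one edge. The latest recorded set is a singleton after round 1, a permitted pair after round 2, and a subset of that pair after round 3.
3. (Demon) After round 3, the latest recorded set is a permitted singleton.
4. After the last block of $X$, the formula $F_X$ holds (owned by $C$). After the last block of $Y$, the formula $F_Y$ holds (Traveller).

These are modal formulae of polynomial size. The demon cannot remove the only edge of a variable, so a variable with one edge both before and after a round is unchanged. Consequently, provided that no check has failed before, check 1 tests the traveller's obedience. Given check 1, check 2 holds exactly when the angel obeyed. Given both, check 3 holds exactly when the demon obeyed.

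Let $\alpha$ say that all checks hold. Let $\beta$ say that some check fails and the first such check is owned by the traveller or by a player outside $C$. Obedient plays correspond to plays of the formula game, with $C$ choosing for Eve and the traveller for Adam. A side that disobeys while the other side obeys loses at once. As in Lemma 3, $\langle C\rangle^{n,m}(\alpha\,\mathsf U\,\beta)$ therefore holds if and only if Eve can force Adam to lose.

**Membership in PSPACE.** Suppose that every operator has $C=\emptyset$, $n=0$ or $m=0$. We evaluate a formula recursively, using polynomial space at each level in addition to calls for subformulae. Membership in $\mathrm{Pre}(Z)$ is tested by enumerating choices and replies, with calls to a test for $Z$. This handles $\mathsf X$.

If $C=\emptyset$, then by Lemma 1 until and release are the universal CTL operators on the graph of positions. Their failure is witnessed by a finite path or a lasso. Positions have polynomial size, so Savitch's reachability procedure detects such witnesses in polynomial space.

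If $n=0$ or $m=0$, the edge set changes monotonically, so a play visits at most $K=(|S|^2+1)|S|$ distinct positions. Consider either fixed-point iteration in Lemma 1. A position whose membership changes at stage $j\ge2$ has a successor whose membership changes at stage $j-1$. A change at stage $j$ thus yields a path through $j$ distinct positions, and the iteration is stable after $K$ stages. Membership in stage $K$ is tested by a recursion of polynomial depth.

**PSPACE-hardness.** Take an operator with $n+m\ge1$ that is not of the kind in item 1. The players with a positive bound are then either all inside $C$ or all outside it.

Given a quantified Boolean formula $Q_1y_1\dots Q_ky_k\,\psi$, take a path $s_0\to\dots\to s_k$, a state $h$ with an edge from every $s_i$, and states $u_j^0,u_j^1$ for $1\le j\le k$. Put loops at $h$ and at all $u_j^b$, and give every state its own atom. If $n\ge1$, the pairs $(h,u_j^b)$ cost $n$ and are initially absent. Otherwise they cost $m$ and are initially present. All other pairs cost $n+m+1$.

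Call $(h,u_j^b)$ *touched* if its status differs from the initial one. At each $s_i$, this is expressed by $\Diamond(h\wedge\Diamond u_j^b)$ or its negation. Let $\mathit{chosen}_i$ say that exactly one pair with index $j$ is touched for each $j\le i$, and none for $j>i$.

Passing from $\mathit{chosen}_{i-1}$ to $\mathit{chosen}_i$ in one round requires touching a pair with index $i$. This exhausts the bound of the only player who can touch pairs, so the earlier choices must stay as they are. Define
$$\mathsf E_i\chi:=\begin{cases}\langle C\rangle^{n,m}\mathsf X\big(s_i\to(\mathit{chosen}_i\wedge\chi)\big)&\text{if the players with a positive bound are in }C,\\ \neg\langle C\rangle^{n,m}\mathsf X\neg(s_i\wedge\mathit{chosen}_i\wedge\chi)&\text{otherwise.}\end{cases}$$
At $s_{i-1}$, under $\mathit{chosen}_{i-1}$, this says that $\chi$ holds at $s_i$ for some choice of $y_i$. Replace $\exists y_i$ by $\mathsf E_i$, replace $\forall y_i$ by $\neg\mathsf E_i\neg$, and replace $y_j$ in $\psi$ by "$(h,u_j^1)$ is touched". The resulting formula has polynomial size and holds at $s_0$ if and only if the quantified Boolean formula is true. ∎
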